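\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Xb}{\hat X^{\mathrm b}}
\newcommand{\Xe}{\hat X^{\mathrm e}}
\newcommand{\pb}{p_{\mathrm b}}
\newcommand{\pe}{p_{\mathrm e}}
\newcommand{\Cs}{C_{\mathrm s}}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Gap Theorem for Legitimate Reconstruction Advantage over Independent Memoryless Links without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Legitimate reconstruction advantage (LRA) is the event that a monitor reconstructs the current state of a source correctly while an eavesdropper does not. Its probability is known for randomized uncoded transmission with zero-order-hold receivers. We study the LRA capacity, the largest long-term LRA probability that causal coding can guarantee against every estimator at the eavesdropper. Throughout, the two links are finite, memoryless and independent given their input, and there is no feedback or pre-shared key. We prove a gap theorem. For every source and bandwidth, the LRA capacity is at most $1/4$ if the legitimate link is a degraded version of the eavesdropper's, and it is below $2/(3\sqrt3)$ if the secrecy capacity is zero. Both constants are optimal, and for both channel classes we find the sharp bound on LRA probability at each alphabet size and each accuracy above chance. If the secrecy capacity is positive, the LRA capacity tends, as bandwidth grows, to the error probability of a blind guess. Under positive secrecy capacity we also characterize it exactly for state-symmetric Markov sources at any bandwidth, and for all ergodic Markov sources over erasure links with sufficiently large packets of fixed size. For symmetric two-state sources over erasure links, we obtain it in closed form for all link qualities. In that case, every attainable LRA requirement above $1/4$ gives the same geofence.
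\end{abstract}

\section{Introduction}
A remote monitor must know the state of a physical process while that state is still current. When its updates travel over a broadcast medium, an eavesdropper can try to track the same process. Li and Pappas~\cite{LP1,LP2} proposed to evaluate such a system by the probability that the monitor is right and the eavesdropper is wrong in the same slot, an event they call legitimate reconstruction advantage (LRA). They computed and optimized this probability for randomized stationary (RS) transmission of uncoded states, with zero-order-hold (ZOH) reconstruction at both receivers. They also asked what becomes of the preferred policies, and of the resulting geofences, when the eavesdropper exploits the source model~\cite{LP1}.

Classical wiretap theory~\cite{Wyner,CK} determines when a long message can be both reliable and secret, and its refinements trade an error constraint against a leakage constraint~\cite{GW}. These criteria concern each receiver separately and permit decoding delay. They do not determine the LRA probability, which can be substantial even when the secrecy capacity is zero. Under delay constraints, secrecy has been obtained for linear systems by state-secrecy codes~\cite{TGP}, for source coding by a shared key~\cite{KM}, and for fading channels by a key sent in earlier blocks~\cite{KKEY}. Schieler and Cuff~\cite{SC} showed that very little key can defeat an adversary who must reconstruct the source.

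The closest results to our converse come from key agreement. Holenstein and Renner~\cite{HR} showed that, for a class of partially secret bits, one-way key agreement is guaranteed exactly when the square of the legitimate advantage exceeds the adversary's advantage. Holenstein~\cite{Hol} conditioned the adversary's success on legitimate agreement and found the threshold for interactive protocols. Both works concern bits and the feasibility of key agreement. We need a bound on a joint reconstruction event that holds for every alphabet and every causal code.

We therefore ask \emph{(i) how much LRA any causal system can guarantee against an optimal eavesdropper}, and \emph{(ii) which policies and geofences correspond to this limit}. We work with finite memoryless links that are independent given their input, without feedback or a pre-shared key. The contributions are as follows.

(1) We prove a gap theorem (Theorems~\ref{thm:conv}--\ref{thm:gap}). No code can guarantee an LRA probability above $1/4$ when the legitimate link is a degraded version of the eavesdropper's. When the secrecy capacity is zero, no code for an $N$-state source can exceed an explicit constant $\kappa_N$, which increases from $8/27$ to $2/(3\sqrt3)$. A family of list channels shows that $\kappa_N$ is optimal for every $N$. When the secrecy capacity is positive, sufficient bandwidth brings the LRA probability arbitrarily close to the error probability of a blind guess.

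(2) Under positive secrecy capacity, we characterize the optimum at fixed bandwidth in two settings. For state-symmetric sources, it is $1-1/N$ times the best accuracy attainable without an eavesdropper (Theorem~\ref{thm:sym}). For any ergodic Markov source over the erasure links of~\cite{LP1}, it is the value of an explicit convex program once the packet alphabet reaches a stated finite size (Theorem~\ref{thm:erasure}).

(3) For symmetric two-state sources over erasure links, we give the optimum for all link qualities (Corollary~\ref{cor:ts}). It jumps where the two links are equally good. This determines the exact geofence for the source and threshold used in~\cite{LP1}.

The bounds in (1) are sharp over each class of channels. We do not determine the optimum for every individual source and channel with zero secrecy capacity.

\section{System Model}
A transmitter (Alice) observes a source and sends updates to a legitimate receiver (Bob) in the presence of a passive eavesdropper (Eve). We write $X^t=(X_1,\ldots,X_t)$, and logarithms are to base two.

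\subsection{Remote Monitoring System Model}
\subsubsection{Source Process}
The source $\{X_t\}_{t\ge1}$ is a stationary ergodic Markov chain on $\mathcal N=\{1,\ldots,N\}$, $N\ge2$. It has transition matrix $\mathbf Q$ and stationary distribution $\mathbf v$, and $v_{\max}=\max_i v_i$.

\subsubsection{Transmission Policy}
Each slot contains $n$ channel uses with finite input alphabet $\mathcal U$. The input $U_t\in\mathcal U^n$ is any function of $X^t$ and Alice's private randomness. There is no feedback. The source and the private randomness of the three parties are mutually independent.

\subsubsection{Wiretap Channel}
Bob and Eve observe $Y_t$ and $Z_t$, the outputs of finite memoryless channels $W$ and $V$ with input $U_t$. The two channels act independently given the input.

The \emph{erasure model} has $n=1$ and $|\mathcal U|=M\ge2$. Each packet reaches Bob with probability $\pb\in(0,1]$ and Eve with probability $\pe\in(0,1]$, and is otherwise erased. These are the links of~\cite{LP1}, where $M=N$. An idle slot can be represented by one more packet symbol.

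\subsubsection{Receiver Observation and Reconstruction}
Bob's reconstruction $\Xb_t\in\mathcal N$ is any function of $Y^t$ and his private randomness. A \emph{code} consists of Alice's and Bob's rules for all slots.

\subsubsection{Adversary Model}
Eve knows the code and all statistics. Her reconstruction $\Xe_t\in\mathcal N$ is any function of $Z^t$ and her private randomness. She chooses it to minimize the LRA probability.

\subsection{Legitimate Reconstruction Advantage Metrics}
\begin{definition}
The accuracy and the guaranteed LRA probability of a code in slot $t$ are
\begin{align*}
A_t&\triangleq\Pr[\Xb_t=X_t],\\
J_t&\triangleq\min_{\text{Eve's rules}}\Pr[\Xb_t=X_t,\ \Xe_t\ne X_t].
\end{align*}
Let $\bar A\triangleq\liminf_{T\to\infty}\frac1T\sum_{t=1}^TA_t$, and define $\bar J$ in the same way.
\end{definition}

\begin{definition}
The \emph{LRA capacity} $J^*_n$ is the supremum of $\bar J$ over all codes with $n$ channel uses per slot. The supremum of $\bar A$ over these codes is $A^*_n$. Since $J_n^*$ is nondecreasing in $n$, it has a limit $J^*_\infty$.
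\end{definition}

Eve can always guess the most likely state, or guess uniformly at random. Hence
\begin{equation}\label{eq:blind}
J_t\le1-v_{\max},\qquad J_t\le(1-1/N)A_t .
\end{equation}

\subsection{Channel Orders}
We say that \emph{Bob is degraded} if $W$ equals $V$ followed by some channel. The secrecy capacity is~\cite{CK}
\[
\Cs=\max_{T-U-(Y,Z)}\ [I(T;Y)-I(T;Z)].
\]
Thus $\Cs=0$ means exactly that $V$ is \emph{less noisy} than $W$. This holds if Bob is degraded. In the erasure model, Bob is degraded if $\pb\le\pe$, and a uniform input gives $\Cs\ge(\pb-\pe)\log M$. We use three published facts.

\emph{(F1)} $V$ is less noisy than $W$ if and only if $\chi^2(PV\|P'V)\ge\chi^2(PW\|P'W)$ for all input laws $P,P'$~\cite[Thm.~1]{MP}.

\emph{(F2)} If $V$ is less noisy than $W$, then $V^{\otimes m}$ is less noisy than $W^{\otimes m}$ for every $m$~\cite{PW}, \cite[Sec.~I-B]{MP}.

\emph{(F3)} If $0<R<\Cs$, there is $c>0$ such that the following holds for all large $m$. A uniform message $K$ with at most $2^{mR}$ values can be sent in $m$ channel uses so that Bob's error probability is at most $2^{-cm}$, and the joint law of $K$ and Eve's outputs is within $2^{-cm}$ of the product of its marginals in total variation. This is the exponential wiretap coding theorem~\cite{Hay}, \cite[Thms.~2 and~4]{BTM}, applied with the prefix channel $T\to U$ and combined with Pinsker's inequality.

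\section{General Performance Characterization}
We first reduce the joint reconstruction event to a comparison of guessing probabilities. We then derive the converse, show that it is tight, and state the gap theorem.

\subsection{System Analysis}
Let $g(X|Y)\triangleq\E[\max_x\Pr(X=x|Y)]$ be the optimal probability of guessing $X\in\mathcal N$ from $Y$. We measure an accuracy $A$ relative to chance by
\[
\lambda(A)\triangleq\max\Big\{0,\frac{NA-1}{N-1}\Big\}.
\]

\begin{lemma}[Guessing Comparison]\label{lem:guess}
Let $(X,U)$ have any joint law with $X\in\mathcal N$, and let $Y,Z$ be the outputs of $W^{\otimes m},V^{\otimes m}$ with input $U\in\mathcal U^m$. Then
\[
\lambda\big(g(X|Z)\big)\ge\lambda\big(g(X|Y)\big)^k
\]
holds with $k=1$ if Bob is degraded, and with $k=2$ if $\Cs=0$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:guess}.\end{IEEEproof}

The two receivers' errors are correlated through the source and the code, so this lemma does not yet bound $J_t$. The next one removes the correlation by conditioning the source and the channel input on Bob's success.

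\begin{lemma}[Change of Measure]\label{lem:tilt}
Fix a code and a slot with $A_t>0$. Draw $(X_t,U^t)$ from its conditional law given $\Xb_t=X_t$, and send $U^t$ through fresh copies of the two channels. The guessing probabilities $\tilde g$ in this experiment satisfy
\[
J_t=A_t\big(1-\tilde g(X_t|Z^t)\big),\qquad \tilde g(X_t|Y^t)\ge A_t .
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:conv}.\end{IEEEproof}

\subsection{Metric Analysis}
For $k\in\{1,2\}$ and $A\in[0,1]$, define
\[
\Phi_k(A)\triangleq\Big(1-\frac1N\Big)A\big(1-\lambda(A)^k\big).
\]
Also define
\begin{align*}
\alpha_N&\triangleq\frac{\sqrt{1+3(N-1)^2}-1}{3(N-1)},\\
\kappa_N&\triangleq\frac{N-1}{N^2}\big(1+(N-1)\alpha_N\big)(1-\alpha_N^2).
\end{align*}

\begin{theorem}[Converse for All Codes]\label{thm:conv}
For every source, every $n$ and every code,
\begin{equation}\label{eq:conv}
J_t\le\Phi_k(A_t)\ \text{ for all }t,\qquad \bar J\le\Phi_k(\bar A),
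\end{equation}
with $k=1$ if Bob is degraded, and with $k=2$ if $\Cs=0$. Consequently,
\begin{align*}
J_n^*&\le1/4&&\text{if Bob is degraded},\\
J_n^*&\le\kappa_N<2/(3\sqrt3)&&\text{if }\Cs=0 .
\end{align*}
The constants $\kappa_N$ increase to $2/(3\sqrt3)$ as $N\to\infty$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:conv}.\end{IEEEproof}

To attain $\Phi_2$, Eve's channel must be less noisy than Bob's and yet as poor for guessing as Lemma~\ref{lem:guess} permits. Let $W_\alpha$ be the symmetric channel on $\mathcal N$ that outputs its input with probability $\alpha$, and an independent uniform symbol otherwise. A \emph{list channel} draws a size $L$ independently of its input, and outputs a uniformly random $L$-element subset of $\mathcal N$ containing the input.

\begin{theorem}[Tightness]\label{thm:tight}
For every $N\ge2$ and $\alpha\in[0,1]$, there is a list channel $V_\alpha$ that is less noisy than $W_\alpha$ and satisfies $\lambda(g(X|Z))=\alpha^2$ for a uniform input $X$.

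For the i.i.d.\ uniform source, uncoded transmission over $W_\alpha$ has accuracy $A=\alpha+(1-\alpha)/N$. It attains $J_t=\Phi_2(A)$ when $V=V_\alpha$, and $J_t=\Phi_1(A)$ when $V=W_\alpha$. Hence both bounds in \eqref{eq:conv} are attained at every accuracy in $[1/N,1]$. In particular, this source has $J_n^*=\kappa_N$ over $(W_{\alpha_N},V_{\alpha_N})$ for every $n$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:tight}.\end{IEEEproof}

For example, take $N=5$ and $\alpha=\alpha_5=1/2$. Eve's list has size $1$, $2$ or $5$ with probability $1/10$, $2/5$ or $1/2$, respectively. Bob is right with probability $3/5$, and Eve with probability at most $2/5$. The secrecy capacity is nevertheless zero, and no code improves on the uncoded LRA probability $9/25$.

\begin{theorem}[Gap Theorem]\label{thm:gap}
If $\Cs>0$, then $J_\infty^*=1-v_{\max}$ for every source. If $\mathbf Q$ is doubly stochastic and $W$ has positive Shannon capacity, then
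\begin{align*}
J_\infty^*&=1/4&&\text{if Bob is degraded},\\
J_\infty^*&\in[1/4,\kappa_N]&&\text{if }\Cs=0,\\
J_\infty^*&=1-1/N&&\text{if }\Cs>0 .
\end{align*}
For every such $\mathbf Q$, the pair $(W_{\alpha_N},V_{\alpha_N})$ has $J^*_\infty=\kappa_N$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:gap}.\end{IEEEproof}

Thus $\kappa_N$ is an exact threshold for amplifying LRA. If one code for one $N$-state source has $J_t>\kappa_N$ in a single slot, then $\Cs>0$. With enough bandwidth, the same links then let every source approach the first bound in \eqref{eq:blind}. Reaching $\kappa_N$ itself does not suffice.

\begin{remark}[Larger Alphabets]
For $N=2$, the square in Lemma~\ref{lem:guess} corresponds to the threshold of~\cite{HR}, and $(W_\alpha,V_\alpha)$ is the classical pair of a binary symmetric and a binary erasure channel. Theorem~\ref{thm:tight} shows that the square law is exact for every alphabet size.
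\end{remark}

\begin{remark}[Other Adversaries]
A weaker bound holds if Eve uses the maximum a posteriori (MAP) rule, even with correlated links. If $\Cs=0$, Lemma~\ref{lem:guess} gives her accuracy at least $A_t^2$. The LRA probability is then at most $\min\{A_t,1-A_t^2\}\le(\sqrt5-1)/2$. We do not claim that this constant is sharp.
\end{remark}

\section{Structured-Source Specializations}
Source symmetry yields exact results without any increase in bandwidth.

\subsection{State-Symmetric Sources}
Let $\Gamma$ be the group of permutations $\sigma$ of $\mathcal N$ with $[\mathbf Q]_{\sigma(i),\sigma(j)}=[\mathbf Q]_{i,j}$ for all $i,j$. The source is \emph{state-symmetric} if $\Gamma$ acts transitively on $\mathcal N$. Every ergodic random walk on a finite group is an example.

\begin{theorem}[Separation of Accuracy and Security]\label{thm:sym}
If the source is state-symmetric and $\Cs>0$, then for every $n$,
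\[
J_n^*=(1-1/N)A_n^* .
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:sym}.\end{IEEEproof}

The right-hand side does not depend on Eve's channel. Alice secretly sends one random element of $\Gamma$, relabels the source with it permanently, and then maximizes accuracy alone. This adapts the one-bit secrecy idea of~\cite{SC} to real-time monitoring.

\subsection{Algebraic Expressions for Erasure Links}
A uniform-transition source has $\mathbf Q=d\,\mathbf I+\frac{1-d}{N}\mathbf 1\mathbf 1^{\mathsf T}$. For $N=2$, this is the symmetric two-state source with flip probability $(1-d)/2$. Define
\[
\gamma\triangleq\frac{\pb}{1-(1-\pb)|d|}.
\]

\begin{corollary}\label{cor:ts}
For a symmetric two-state source in the erasure model, with any $M\ge2$,
\[
J_1^*=\begin{cases}1/4,&\pb\le\pe,\\ (1+\gamma)/4,&\pb>\pe.\end{cases}
\]
\end{corollary}

\begin{corollary}\label{cor:ut}
Consider a uniform-transition source with $d\ge0$ in the erasure model. If $\pb>\pe$ and $M\ge N$, then
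\begin{equation}\label{eq:ut}
J_1^*=\frac{N-1}{N^2}\big(1+(N-1)\gamma\big).
\end{equation}
If $\pb\le\pe$ and $M\ge\binom N2$, then $\gamma/4\le J_1^*\le1/4$.
\end{corollary}
\begin{IEEEproof}Both corollaries are proved in Appendix~\ref{app:cor}.\end{IEEEproof}

The last two bounds meet in the slow-source limit $d\to1$. For the symmetric two-state source with $\pb\le\pe$, it is optimal for Alice to send no information and for Bob to toss a coin.

\section{Transmission Policy Optimization}
We now optimize over all codes in the erasure model, without assuming any source symmetry. For $\mathbf h\in[0,1]^N$, define
\[
F(\mathbf h)\triangleq\sum_{\theta=0}^\infty\pb(1-\pb)^\theta\sum_{i}v_i\max_j h_j[\mathbf Q^\theta]_{i,j},
\]
with $0^0=1$. Let $\Delta$ be the set of probability vectors on $\mathcal N$.

\begin{theorem}[LRA Capacity over Erasure Links]\label{thm:erasure}
If $\pb>\pe$ and $M\ge N\big(\lfloor N^{1/(\pb-\pe)}\rfloor+1\big)$, then for every ergodic Markov source,
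\begin{equation}\label{eq:erasure}
J_1^*=\min_{\mathbf w\in\Delta}F(\mathbf 1-\mathbf w).
\end{equation}
For all $\pb$, $\pe$ and $M$, the right-hand side is an upper bound on $J_1^*$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:erasure}.\end{IEEEproof}

Since $F$ is convex, \eqref{eq:erasure} is a convex program in $N$ variables. The codes that approach it transmit in every slot. Each packet carries the current state under a one-time pad, together with key material for later slots. Its length is about $(1+1/(\pb-\pe))\log N$ bits, however closely the capacity is approached. Bob's reconstruction is a randomized function of the latest decrypted state and its age. Eve's link quality affects the sufficient packet length, but not the value in \eqref{eq:erasure}.

\section{Numerical Results}
All values below are evaluations of the preceding formulas.

\subsubsection{Cost of Accuracy}
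The thresholds are $\kappa_2=8/27$, $\kappa_3\approx0.337$, $\kappa_5=0.36$ and $\kappa_{10}\approx0.374$, with limit approximately $0.385$. High accuracy forces much smaller values. For $N=10$ and $\bar A=0.95$, Theorem~\ref{thm:conv} gives $\bar J\le0.0475$ if Bob is degraded, and $\bar J<0.093$ if $\Cs=0$.

\subsubsection{Comparison with RS Transmission}
Take the uniform-transition source with $N=10$ and self-transition probability $0.85$, and let $\pb=0.9$ and $\pe=0.1$. The best RS policy attains $0.549$ against a ZOH eavesdropper~\cite{LP1}. With the same packet alphabet, \eqref{eq:ut} gives $J_1^*\approx0.885$ against every estimator. This value is unchanged for all $\pe<0.9$.

\subsubsection{Effect of Bob's Reconstruction Rule}
Take an i.i.d.\ source with $\mathbf v=(0.7,0.3)$ and $\pb=0.5>\pe$, and use the encoder of Theorem~\ref{thm:erasure}. After an erasure, the MAP rule outputs state $1$, and the guaranteed LRA probability approaches $0.15$. Outputting state $2$ instead raises it to $0.3$, which is optimal by \eqref{eq:blind}.

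\subsubsection{LRA-Induced Geofencing}
Let $\pe$ depend on Eve's location. The geofence for a requirement $\tau$ is the set of locations where $J_1^*<\tau$. For a symmetric two-state source and any $\tau\in(1/4,(1+\gamma)/4)$, Corollary~\ref{cor:ts} shows that it is exactly
\[
\{\text{locations with }\pe\ge\pb\}.
\]
The example in~\cite{LP1} has flip probability $0.1$ and $\tau=0.3$, which is covered whenever $\pb>1/21$. Alice need not know Eve's position. A code designed for one value of $\pe$ works for all smaller values, since Eve can always discard packets.

\section{Conclusion}
Over independent memoryless links without feedback or a pre-shared key, the guaranteed LRA probability has two sharp barriers. They are $1/4$ for a degraded legitimate link and $\kappa_N<2/(3\sqrt3)$ for zero secrecy capacity. With positive secrecy capacity, interception can be made useless to Eve: for state-symmetric sources at any bandwidth, and for all ergodic Markov sources given large enough packets over erasure links or growing bandwidth. It remains open to find the LRA capacity of a general source and channel with zero secrecy capacity, to treat feedback, and to obtain the corresponding limits for the persistence metric of~\cite{LP1}.

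\appendices

\section{Proof of Lemma~\ref{lem:guess}}\label{app:guess}
If Bob is degraded, Eve can generate from $Z$ a variable that has the same joint law with $X$ as $Y$. Hence $g(X|Z)\ge g(X|Y)$.

Now let $\Cs=0$. Define $\mathrm{col}(X|Y)\triangleq\E\sum_x\Pr(X=x|Y)^2$. By Bayes' rule,
\[
\mathrm{col}(X|Y)=\sum_{x:P_X(x)>0}P_X(x)^2\big(1+\chi^2(P_{Y|X=x}\|P_Y)\big).
\]
Apply (F2) and (F1) to the input laws $P_{U|X=x}$ and $P_U$. This gives $\mathrm{col}(X|Z)\ge\mathrm{col}(X|Y)$.

We next use the inequalities behind the nearest-neighbor bound of Cover and Hart~\cite{CH}. A probability vector $\pi$ on $\mathcal N$ with largest entry $s$ satisfies
\[
f(s)\triangleq s^2+\frac{(1-s)^2}{N-1}\le\sum_x\pi_x^2\le s,
\]
where the first inequality is Cauchy--Schwarz. Since $f$ is convex,
\[
g(X|Z)\ge\mathrm{col}(X|Z)\ge\mathrm{col}(X|Y)\ge f\big(g(X|Y)\big).
\]
Finally, $g(X|Y)\ge1/N$, and $f(s)=\frac1N+(1-\frac1N)\lambda(s)^2$ for $s\ge1/N$. This proves the claim for $k=2$.

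\section{Proofs of Lemma~\ref{lem:tilt} and Theorem~\ref{thm:conv}}\label{app:conv}
\subsubsection{Change of Measure}
Let $S=(X_t,U^t)$ have law $P$. There is no feedback, so given $S=(x,u)$, the outputs $Y^t$ and $Z^t$ are independent, with laws $W^{\otimes nt}(\cdot|u)$ and $V^{\otimes nt}(\cdot|u)$. Fix a rule for Eve and put
\begin{align*}
a(s)&=\Pr[\Xb_t=X_t\mid S=s],\\
e(s)&=\Pr[\Xe_t=X_t\mid S=s].
\end{align*}
These functions depend only on the channels and the reconstruction rules, not on $P$. The law of $S$ given Bob's success is $\tilde P(s)=P(s)a(s)/A_t$. By conditional independence,
\begin{align*}
\Pr[\Xb_t=X_t,\Xe_t\ne X_t]&=\sum_sP(s)a(s)(1-e(s))\\
&=A_t\Big(1-\sum_s\tilde P(s)e(s)\Big).
\end{align*}
The last sum is Eve's success probability in the new experiment. Its maximum over her rules is $\tilde g(X_t|Z^t)$, which proves the identity. Using Bob's original rule in the new experiment gives
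\[
\tilde g(X_t|Y^t)\ge\sum_s\tilde P(s)a(s)=\frac{\E[a(S)^2]}{\E[a(S)]}\ge A_t .
\]

\subsubsection{Accuracy--Advantage Bound}
If $A_t=0$, then $J_t=0$. Otherwise, apply Lemma~\ref{lem:guess} under $\tilde P$. Since $\lambda$ is nondecreasing,
\begin{align*}
1-\tilde g(X_t|Z^t)&=(1-1/N)\big(1-\lambda(\tilde g(X_t|Z^t))\big)\\
&\le(1-1/N)\big(1-\lambda(A_t)^k\big).
\end{align*}
Hence $J_t\le\Phi_k(A_t)$.

The function $A\lambda(A)^k$ is a product of nonnegative, nondecreasing convex functions, so it is convex. Thus $\Phi_k$ is concave, and
\[
\frac1T\sum_{t=1}^TJ_t\le\Phi_k\Big(\frac1T\sum_{t=1}^TA_t\Big).
\]
Let $T\to\infty$ along a subsequence on which the average accuracy tends to $\bar A$. Continuity gives $\bar J\le\Phi_k(\bar A)$.

\subsubsection{The Constants}
Both $\Phi_k$ increase on $[0,1/N]$. On $[1/N,1]$, we have $\Phi_1(A)=A(1-A)$, whose maximum is $1/4$. On the same interval, with $\alpha=\lambda(A)$,
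\[
\Phi_2(A)=\frac{N-1}{N^2}\big(1+(N-1)\alpha\big)(1-\alpha^2).
\]
The derivative in $\alpha$ has the sign of $N-1-2\alpha-3(N-1)\alpha^2$, whose positive root is $\alpha_N$. So the maximum is $\kappa_N$. We can also write
\[
\Phi_2(A)=A(1-A^2)-\frac{A(1-A)^2}{N-1},\quad A\in[1/N,1].
\]
It follows that $\kappa_N$ increases strictly to $\max_{A\in[0,1]}A(1-A^2)=2/(3\sqrt3)$.

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}
For $\alpha=0$, the output of $W_0$ is independent of its input, and we take $L=N$. Assume $\alpha>0$ in the construction below.

\subsubsection{A Moment Criterion}
Suppose that for every real function $\varphi$ of Bob's output there is a function $\psi$ of Eve's output such that, for every input $x$,
\begin{equation}\label{eq:mom}
\E[\psi(Z)^j\mid x]=\E[\varphi(Y)^j\mid x],\qquad j=1,2 .
\end{equation}
For laws $\mu,\nu$ on a finite set, pointwise maximization gives
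\[
1+\chi^2(\mu\|\nu)=\sup_\varphi\big\{2\E_\mu[\varphi]-\E_\nu[\varphi^2]\big\},
\]
including when both sides are infinite. So \eqref{eq:mom} implies $\chi^2(PV\|P'V)\ge\chi^2(PW\|P'W)$ for all $P,P'$. By (F1), $V$ is less noisy than $W$.

Adding the same constant to $\varphi$ and $\psi$ preserves \eqref{eq:mom}. We may therefore assume $\sum_y\varphi_y=0$. Put $m_2=\frac1N\sum_y\varphi_y^2$. For $W_\alpha$,
\begin{equation}\label{eq:bobmom}
\begin{aligned}
\E[\varphi(Y)\mid x]&=\alpha\varphi_x,\\
\E[\varphi(Y)^2\mid x]&=\alpha\varphi_x^2+(1-\alpha)m_2 .
\end{aligned}
\end{equation}
For a list $Z$, we will use
\[
\psi(Z)=\frac{\bar\varphi(Z)}{\alpha},\qquad\bar\varphi(Z)\triangleq\frac1{|Z|}\sum_{y\in Z}\varphi_y .
\]
Write $\omega_l=\Pr[L=l]$ and $\beta_l=\frac{N-l}{l(N-1)}$.

For $N=2$, take $\omega_1=\alpha^2$ and $\omega_2=1-\alpha^2$. The two moments of $\psi$ are $\alpha\varphi_x$ and $\varphi_x^2$. They match \eqref{eq:bobmom} because $\varphi_x^2=m_2$. In the next two steps, let $N\ge3$.

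\subsubsection{Moments of a List Channel}
Condition on the input $x$ and on $L=l$. Each other symbol lies in the list with probability $r_1=\frac{l-1}{N-1}$. Each pair of other symbols does so with probability $r_2=\frac{(l-1)(l-2)}{(N-1)(N-2)}$. The values $\varphi_y$, $y\neq x$, sum to $-\varphi_x$, and their squares sum to $Nm_2-\varphi_x^2$. Therefore,
\begin{align*}
\E[l\bar\varphi\mid x,l]&=(1-r_1)\varphi_x,\\
\E[(l\bar\varphi)^2\mid x,l]&=(1-2r_1)\varphi_x^2+r_1(Nm_2-\varphi_x^2)\\
&\quad+r_2(2\varphi_x^2-Nm_2)\\
&=(1-3r_1+2r_2)\varphi_x^2+N(r_1-r_2)m_2 .
\end{align*}
The coefficients factor as
\begin{align*}
1-3r_1+2r_2&=\frac{(N-l)(N-2l)}{(N-1)(N-2)},\\
r_1-r_2&=\frac{(N-l)(l-1)}{(N-1)(N-2)}.
\end{align*}
With $\xi_l=\frac{N-2l}{l(N-2)}$, we obtain
\begin{align*}
\E[\bar\varphi\mid x,l]&=\beta_l\varphi_x,\\
\E[\bar\varphi^2\mid x,l]&=\beta_l\xi_l\varphi_x^2+\beta_l(1-\xi_l)m_2 .
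\end{align*}
So the moments of $\psi$ equal \eqref{eq:bobmom} whenever
\begin{equation}\label{eq:weights}
\sum_l\omega_l\beta_l=\alpha^2,\qquad\sum_l\omega_l\beta_l\xi_l=\alpha^3 .
\end{equation}

\subsubsection{Choice of List Sizes}
We have $\beta_1=\xi_1=1$, $\beta_N=0$ and $\xi_{N-1}<0$. Let $\ell$ be the smallest index in $\{2,\ldots,N-1\}$ with $\xi_\ell\le\alpha$. Put $b=(\alpha-\xi_\ell)/(1-\xi_\ell)\in[0,1]$, and use only the sizes $1$, $\ell$ and $N$:
\[
\omega_1=\alpha^2b,\quad\omega_\ell=\frac{\alpha^2(1-b)}{\beta_\ell},\quad\omega_N=1-\omega_1-\omega_\ell .
\]
These weights satisfy \eqref{eq:weights}. It remains to show that $\omega_N\ge0$.

\emph{Case 1: $\ell=2$.} Here $1-b=2(1-\alpha)(N-2)/N$ and $1/\beta_2-1=N/(N-2)$. Hence $\omega_1+\omega_2=\alpha^2(3-2\alpha)\le1$.

\emph{Case 2: $\ell\ge3$.} By minimality, $0<\alpha<\xi_{\ell-1}=z/(\ell-1)$, where
\[
z=1-\frac{2\ell-4}{N-2}\le1-\frac{\ell-1}{N-1}=\ell\beta_\ell .
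\]
Since $0<z\le1$ and $(\ell-1)^2\ge\ell$, we get $\alpha^2\le z/\ell\le\beta_\ell$. As $\beta_\ell\le1$, it follows that $\omega_1+\omega_\ell\le\alpha^2/\beta_\ell\le1$.

This defines a list channel $V_\alpha$ that is less noisy than $W_\alpha$.

\subsubsection{Performance}
In every case above, $\E[\beta_L]=\alpha^2$. For a uniform input, the posterior is uniform on the list. Since $1/l=1/N+(1-1/N)\beta_l$,
\[
g(X|Z)=\E[1/L]=1/N+(1-1/N)\alpha^2 .
\]
Now send the i.i.d.\ uniform source uncoded in one channel use per slot, with a constant input in any other uses. Let Bob output the received symbol. His success has probability $A$ and is independent of $(X^t,Z^t)$. Hence $J_t=A(1-g(X_t|Z_t))$. This equals $\Phi_2(A)$ for $V=V_\alpha$, and $A(1-A)=\Phi_1(A)$ for $V=W_\alpha$. Taking $\alpha=\alpha_N$ and applying Theorem~\ref{thm:conv} gives $J_n^*=\kappa_N$.

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
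We identify $\mathcal N$ with $\mathbb Z_N$ when adding keys. The first lemma sends key ahead of the data, as in~\cite{KKEY}. Growing blocks keep the total leakage small over an infinite horizon.

\begin{lemma}\label{lem:key}
Suppose each slot provides one use of a memoryless wiretap channel, called the key channel, with secrecy capacity above $\log N$. For every $\epsilon>0$, there is an $m$ such that Alice can send i.i.d.\ uniform keys $K_t\in\mathbb Z_N$, $t>m$, over this channel, independently of the source, with two properties:

(a) With probability at least $1-\epsilon$, Bob decodes every $K_t$ correctly before slot $t$.

(b) On every finite horizon, the joint law of the keys and Eve's key-channel outputs is within $\epsilon$ of the product of its marginals in total variation.
\end{lemma}
\begin{IEEEproof}
Choose $R$ strictly between $\log N$ and the secrecy capacity of the key channel. Divide time into blocks $j=0,1,\ldots$ of lengths $m+j$. In block $j$, use (F3) to send the $m+j+1$ keys for block $j+1$. This is possible for large $m$, because then $(m+j+1)\log N\le(m+j)R$ for all $j$. The blocks are independent. So the total error probability and the total variation distance are each at most $\sum_{j\ge0}2^{-c(m+j)}$, which is below $\epsilon$ for large $m$.
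\end{IEEEproof}

\begin{lemma}\label{lem:perm}
Let $\mu$ be a law on permutations of $\mathcal N$ with $\mu\{\sigma:\sigma(i)=j\}=[\mathbf Q]_{i,j}$ for all $i,j$. Alice can causally generate permutations $G_2,G_3,\ldots$ that are i.i.d.\ with law $\mu$, are independent of $X_1$, and satisfy $X_t=G_t(X_{t-1})$.
\end{lemma}
\begin{IEEEproof}
After observing a transition $i\to j$, Alice draws $G_t$ from $\mu$ conditioned on $\sigma(i)=j$. Condition on $X^{t-1}$, with $X_{t-1}=i$, and on the earlier permutations. Each $\sigma$ in the support of $\mu$ is then drawn with probability $[\mathbf Q]_{i,\sigma(i)}\cdot\mu(\sigma)/[\mathbf Q]_{i,\sigma(i)}=\mu(\sigma)$.
\end{IEEEproof}

\subsubsection{Positive Secrecy Capacity}
Fix $\epsilon>0$ and split each slot into $n_1+n_2$ channel uses, with $n_1\Cs>\log N$. The first $n_1$ uses form the key channel of Lemma~\ref{lem:key}. Since $\Cs>0$, the channel $W$ has positive Shannon capacity. For large $n_2$, the remaining uses can therefore carry $X_t+K_t$ with maximal error probability at most $\epsilon$. In the first $m$ slots they carry a constant.

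Bob subtracts his decoded key, and for $t>m$ he is wrong with probability at most $2\epsilon$. Under the product law in Lemma~\ref{lem:key}(b), all of Eve's observations are independent of the source. Her true success probability is thus at most $v_{\max}+\epsilon$. Hence $J_t\ge1-v_{\max}-3\epsilon$ for $t>m$. Together with \eqref{eq:blind}, this gives $J^*_\infty=1-v_{\max}$.

\subsubsection{Doubly Stochastic Sources}
Here $\mathbf v$ is uniform. The case $\Cs>0$ is proved above, and the other upper bounds follow from Theorem~\ref{thm:conv}. For the lower bounds, we extend any code for slot $1$ to all slots.

By Birkhoff's theorem, $\mathbf Q$ is a convex combination of permutation matrices, so Lemma~\ref{lem:perm} applies. Put $\Pi_t=G_t\circ\cdots\circ G_2$, so that $X_t=\Pi_t(X_1)$. Take $n$ large enough to send one of $N!$ messages per slot with maximal error probability at most $\epsilon$. In slot $t\ge2$, Alice sends $\Pi_t$, and Bob applies his decoded permutation to $\Xb_1$.

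The permutations and the outputs of slots $2,\ldots,t$ are jointly independent of $(X_1,\Xb_1,Z_1)$. Condition on them, and suppose that Bob has decoded $\Pi_t$ correctly. The LRA event becomes
\[
\{\Xb_1=X_1,\ \Pi_t^{-1}(\Xe_t)\ne X_1\},
\]
where $\Pi_t^{-1}(\Xe_t)$ is an estimate based on $Z_1$. Hence $J_t\ge(1-\epsilon)J_1$.

To approach $1/4$, Alice draws $X_1'$ uniformly from $\mathcal N\setminus\{X_1\}$. In slot $1$ she sends the unordered pair $\{X_1,X_1'\}$, with error probability at most $\epsilon$. Bob selects an element of his decoded pair by a private fair coin. Given the pair and both outputs, $X_1$ is uniform on the pair. So $J_1\ge(1-\epsilon)/4$, whatever $V$ is.

For $(W_{\alpha_N},V_{\alpha_N})$, use the uncoded scheme of Theorem~\ref{thm:tight} in slot $1$, which gives $J_1=\kappa_N$. The channel $W_{\alpha_N}$ has positive capacity because $\alpha_N>0$. Letting $\epsilon\to0$ completes the proof.

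\section{Proof of Theorem~\ref{thm:sym}}\label{app:sym}
The upper bound follows from \eqref{eq:blind}. For the lower bound, fix $\epsilon>0$ and any code, with accuracies $A'_s$.

Alice draws $G$ uniformly from $\Gamma$ and sends it in the first $m$ slots using (F3). Choose $m$ so that the error probability and the total variation distance are at most $\epsilon$. She then runs the fixed code, with fresh randomness, on the source $X'_s=G(X_{m+s})$, $s\ge1$. Bob computes the estimate $B_s$ of the fixed code and outputs $\hat G^{-1}(B_s)$, where $\hat G$ is his decoded permutation.

By uniqueness, $\mathbf v$ is invariant under $\Gamma$. So for each value of $G$, the process $X'$ has the law of the original source. Let $\Lambda$ collect $X'$, the estimates $B_s$, and all channel outputs after slot $m$. Then $\Lambda$ is independent of $(G,Y^m,Z^m)$, and $\Pr[B_s=X'_s]=A'_s$.

Unless $\hat G\ne G$, the LRA event in slot $m+s$ equals
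\[
\{B_s=X'_s,\ \Xe_{m+s}\ne G^{-1}(X'_s)\}.
\]
Replacing the law of $(G,Z^m)$ by the product of its marginals changes the probability of this event by at most $\epsilon$. Under the product law, $G$ is independent of $(\Lambda,Z^m)$. By transitivity, $G^{-1}(X_s')$ is then uniform on $\mathcal N$ given $(\Lambda,Z^m)$, so the event has probability $(1-1/N)A'_s$. Hence
\[
J_{m+s}\ge(1-1/N)A'_s-2\epsilon .
\]
Average over $s$, take the supremum over the fixed code, and let $\epsilon\to0$.

\section{Proof of Theorem~\ref{thm:erasure}}\label{app:erasure}
\subsubsection{Converse}
Let $\Theta_t$ be the age of Bob's latest received packet. It equals $\theta$ with probability $\pb(1-\pb)^\theta$ for $0\le\theta<t$, independently of the source. The probability that no packet has arrived tends to zero.

Given $\Theta_t=\theta$, causality implies that $\Xb_t$ is a function of $X^{t-\theta}$ and of variables independent of the source. By the Markov property, $\Xb_t$ and $X_t$ are conditionally independent given $X_{t-\theta}$. Hence, for every code and every $\mathbf h\in[0,1]^N$,
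\begin{equation}\label{eq:age}
\limsup_{t\to\infty}\E\big[h_{X_t}\mathbf 1\{\Xb_t=X_t\}\big]\le F(\mathbf h).
\end{equation}
If Eve draws her guess independently from $\mathbf w$, the LRA probability is this expectation with $\mathbf h=\mathbf 1-\mathbf w$. This proves the upper bound.

\subsubsection{Bob's Rule}
Consider rules that output $j$ with probability $r(j|\theta,i)$ when the latest received state is $i$ and has age $\theta$. Define
\[
c_j(r)=\sum_{\theta\ge0}\pb(1-\pb)^\theta\sum_iv_i\,r(j|\theta,i)[\mathbf Q^\theta]_{i,j}.
\]
The set of rules is convex, and it is compact in the product topology. The map $r\mapsto(c_j(r))_j$ is affine and continuous, so its image in $\mathbb R^N$ is compact and convex. Moreover, $F(\mathbf 1-\mathbf w)=\max_r\sum_j(1-w_j)c_j(r)$. By the minimax theorem, some rule $r^*$ satisfies
\begin{equation}\label{eq:saddle}
\min_x\sum_{j\ne x}c_j(r^*)=\min_{\mathbf w\in\Delta}F(\mathbf 1-\mathbf w).
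\end{equation}

\subsubsection{Achievability}
Let $M'=\lfloor N^{1/(\pb-\pe)}\rfloor+1$, and use packets in $\mathbb Z_N\times\{1,\ldots,M'\}$. Since $(\pb-\pe)\log M'>\log N$, the second component can serve as the key channel of Lemma~\ref{lem:key}. The first component is constant for $t\le m$ and equals $X_t+K_t$ afterwards. Bob decrypts his latest packet and applies $r^*$. Until he has received a packet after slot $m$, he outputs state $1$.

Let $\Xi$ collect the source, Bob's erasure pattern and his private randomness. Let $B_t$ be the output he would produce with the true keys. Then $B_t$ is a function of $\Xi$, and
\[
\Pr[B_t\ne\Xb_t]\le\epsilon,\qquad\lim_{t\to\infty}\Pr[B_t=X_t=j]=c_j(r^*).
\]

Eve's observations are determined by the padded symbols and her key-channel outputs, since the latter reveal her erasure pattern. The links are independent, so $\Xi$ is independent of the keys and her key-channel outputs taken together. Under the product law in Lemma~\ref{lem:key}(b), the padded symbols are uniform given $\Xi$ and those outputs. Her observations are then independent of $\Xi$. Returning to the true law gives
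\[
J_t\ge\min_x\Pr[B_t=X_t\ne x]-2\epsilon .
\]
Let $t\to\infty$, apply \eqref{eq:saddle}, and let $\epsilon\to0$. The packet alphabet does not depend on $\epsilon$.

\section{Proofs of Corollaries~\ref{cor:ts} and~\ref{cor:ut}}\label{app:cor}
\emph{Case 1: $\pb>\pe$.} By \eqref{eq:age}, $A_1^*\le F(\mathbf 1)$. Uncoded transmission with MAP reconstruction attains this bound when $M\ge N$. We have $\mathbf Q^\theta=d^\theta\mathbf I+\frac{1-d^\theta}{N}\mathbf 1\mathbf 1^{\mathsf T}$. If $d\ge0$ or $N=2$, the largest entry of each row is $1/N+(1-1/N)|d|^\theta$. Hence
\[
A_1^*=1/N+(1-1/N)\gamma .
\]
The source is state-symmetric and $\Cs>0$, so Theorem~\ref{thm:sym} gives both formulas.

\emph{Case 2: $\pb\le\pe$.} Bob is degraded, so $J_1^*\le1/4$ by Theorem~\ref{thm:conv}. For $N=2$, a constant input and a fair coin at Bob attain $1/4$.

For general $N$ and $d\ge0$, apply Lemma~\ref{lem:perm} with the law $\mu$ that selects the identity with probability $d$, and a uniform permutation otherwise. Alice draws $X_1'$ uniformly from $\mathcal N\setminus\{X_1\}$ and sets $X_t'=G_t(X_{t-1}')$. In every slot she sends the unordered pair $D_t=\{X_t,X_t'\}$. Bob selects an element of his latest received pair by a private fair coin.

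Condition on $D_1$, the permutations and both erasure patterns. Both receivers' observations are then fixed, and $X_t$ is uniform on $D_t$. If Bob's latest pair equals $D_t$, the conditional LRA probability is at least $1/4$. This happens with probability at least $\sum_{\theta<t}\pb(1-\pb)^\theta d^\theta$, which tends to $\gamma$. Hence $J_1^*\ge\gamma/4$.

\end{document}
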